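# Cut Inequalities and Excluded Minors for the Steiner Arborescence Polytope of a Bidirected Graph

Claude

*Autonomous unpublished manuscript*

ABSTRACT: *We determine the bidirected graphs, with given root and demand nodes, whose Steiner arborescence polytope is described by the degree and cut constraints. If the nodes lying in every solution are counted as demand nodes, this happens exactly when two rooted minors, the butterfly and the wheel, are absent. The same condition is equivalent to an extension of Edmonds' packing theorem in which each node is covered as often as its connectivity permits. It also characterizes when the set covering polytope of the Steiner problem has only trivial facets for the given demand set and all its supersets. For the given demand set alone, the condition is sufficient, and it is necessary if no two Steiner nodes are adjacent.*

Key words: Steiner arborescence, trivial facets, excluded minors, arborescence packing.

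## 1. Introduction

An instance of the directed Steiner problem consists of a digraph with arc costs, a root $r$, a set $I$ of demand nodes, and a set $J$ of optional nodes, called Steiner nodes. One seeks a cheapest arborescence rooted at $r$ that contains $I$. The usual linear relaxations consist of cut inequalities, and we ask when these inequalities are enough.

Myung [11] studied the set covering polytope of this problem. He proved that every nontrivial facet has a positive coefficient on an arc entering a Steiner node, and he built nontrivial facets from set covering matrices. Other facets are given by Fischetti [8] and by Chopra and Rao [5]. The cut inequalities are known to suffice in two quite different situations. One is $J=\emptyset$, settled by Edmonds [6] and Fulkerson [9]. The other is that of series-parallel graphs, settled by Prodon, Liebling and Gröflin [13] and Goemans [10].

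The packing problem has a similar history. Edmonds' theorem on disjoint spanning arborescences [7] fails in the presence of Steiner nodes; see Szeszlér [15] for a recent discussion. Bang-Jensen, Frank and Jackson [2] extended it under a degree condition, and Yin et al. [16] extended it to graphs with no $K_4$ minor.

In this paper we give a necessary and sufficient condition for the degree and cut constraints to describe the Steiner arborescence polytope of a bidirected graph. The condition contains both situations above, and it also admits graphs with large treewidth and many Steiner nodes. There are two obstructions, and both are familiar. One is the butterfly of network coding [1]. The other is the smallest odd wheel [5], which carries the $3\times3$ matrix of the example in [11]. The new result is that there are no others. In particular, whenever the description fails, it fails at a half-integral point.

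Section 2 defines the polytopes and the obstructions. Section 3 shows that each obstruction makes the description fail. Section 4 proves a packing theorem for Steiner nodes of small degree. Section 5 proves the characterization, Theorem 5, and derives its consequences.

## 2. Notation and Problem Formulation

A *network* is a simple undirected graph $H=(V,E)$ with a partition $V=\{r\}\cup I\cup J$. Let $G$ be the digraph obtained by replacing each edge with two opposite arcs and dropping the arcs into $r$. For $X\subseteq V-r$, let $\delta^-(X)$ be the set of arcs of $G$ entering $X$.

All arborescences are rooted at $r$, and the single node $r$ counts as one. A *Steiner arborescence* is an arborescence of $G$ containing $I$; its leaves may be Steiner nodes. Let $P$ be the convex hull of their incidence vectors. Then $P$ is contained in the polytope $Q$ defined by

$$x\ge0,\qquad x(\delta^-(i))=1\ \ (i\in I),\qquad x(\delta^-(j))\le1\ \ (j\in J),\tag{1}$$

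$$x(\delta^-(X))\ge x(\delta^-(v))\qquad(v\in X\subseteq V-r).\tag{2}$$

For $I\subseteq T\subseteq V-r$, let $F(T)$ be the convex hull of the integer solutions of

$$0\le x\le1,\qquad x(\delta^-(X))\ge1\quad(X\subseteq V-r,\ X\cap T\ne\emptyset).\tag{3}$$

This is the polytope of [11] for the demand set $T$. We say that $F(T)$ *has only trivial facets* if (3) describes it.

A network is *reduced* if it is connected and no Steiner node separates $r$ from a demand node. A Steiner node that does so has in-degree one throughout $Q$, so moving it to $I$ changes neither $P$ nor $Q$.

A *digraph on $H$* is obtained from $G$ by replacing each arc with any number of parallel copies, possibly none. Arcs leaving $r$ are *root arcs*. For a digraph $D$, let $\rho_D(X)$ be the number of arcs entering $X$, and let $\lambda_D(v)$ be the maximum number of arc-disjoint paths from $r$ to $v$. By Menger's theorem,
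$$\lambda_D(v)=\min\{\rho_D(X):v\in X\subseteq V-r\}.$$

A *full $k$-packing* of $D$ consists of $k$ arc-disjoint arborescences such that each $v\ne r$ lies in at least $\min\{k,\lambda_D(v)\}$ of them. A network *packs* if, for every $k\ge1$, every digraph $D$ on $H$ with $\lambda_D\ge k$ on $I$ has a full $k$-packing. To construct a packing it suffices to give arc-disjoint subgraphs in each of which all nodes are reachable from $r$.

A node set is *connected* if it is nonempty and induces a connected subgraph of $H$.

- A **butterfly** consists of a node $s\in J$ and disjoint connected sets $R,A,U,B\subseteq V-s$ with $r\in R$. Each of the pairs $RA$, $AU$, $UB$, $BR$ is joined by an edge, and $s$ is adjacent to each of $A,U,B$.
- A **wheel** consists of distinct nodes $s_1,s_2,s_3\in J$ and disjoint connected sets $R,A_1,A_2,A_3$ avoiding them, with $r\in R$. Each $s_i$ is adjacent to $R$ and to both sets $A_j$ with $j\ne i$.

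The nodes $s$ and $s_i$ are the *centres*. A network with no butterfly and no wheel is *clean*.

**Example.** A network with $J=\emptyset$ is clean. So is a series-parallel network, since both obstructions have a $K_4$ minor. For a third class, take any graph on $\{r\}\cup I$ and fix $v\in I$. Add any number of Steiner nodes, each adjacent to $r$, to $v$, and to one more demand node. There is no butterfly, because its centre needs three neighbours other than $r$. There is no wheel, because $v$ would have to lie in each of $A_1\cup A_2$, $A_1\cup A_3$ and $A_2\cup A_3$.

**Remark 1** A clean network stays clean when an edge or a node other than $r$ is deleted. It also stays clean when an edge $yz$ is contracted. Here the new node is the root if $y$ or $z$ is the root, a Steiner node if both are Steiner nodes, and a demand node otherwise.

Indeed, an obstruction in the contracted network lifts at once unless the new node is a centre. In that case one of the two ends, say $y$, carries at least two of the three required edges. Take $y$ as the centre, and if $z$ carries the third edge, add $z$ to the set at the other end of that edge.

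## 3. Nontrivial Facets from Butterflies and Wheels

**Theorem 1** *Suppose that a reduced network contains a butterfly or a wheel. Then:*

*(i) $P\ne Q$.*

*(ii) Some digraph $D$ on $H$ with $\lambda_D\ge2$ on $I$ has no full 2-packing.*

*(iii) For some $T\supseteq I$ and some nonnegative costs, the minimum over $F(T)$ is at least $2$, while the minimum over (3) is at most $3/2$. One can take $T=I$ if $A$ and $B$, respectively $A_1,A_2$ and $A_3$, all meet $I$.*

**Proof.** We first choose disjoint connected sets, called *parts*, and some connecting arcs.

For a butterfly, enlarge $R,A,U,B$ until they partition the component of $H-s$ containing $r$. These four sets are the parts, and they cover $I$ because the network is reduced. Choose one arc of each of the types
$$e_1:R\to A,\quad e_2:R\to B,\quad e_3:U\to s,\quad A\to U,\quad B\to U,\quad s\to A,\quad s\to B.$$

For a wheel, enlarge $R,A_1,A_2,A_3$ until they cover every component of $H-\{s_1,s_2,s_3\}$ that they meet. These sets are parts. Choose arcs $e_i:R\to s_i$, and arcs $s_i\to A_j$ for $i\ne j$. Any other component that meets $I$ is adjacent to at least two centres, since the network is reduced. Make it a part, and choose an arc into it from each of two centres.

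In both cases each part other than $R$ is entered by exactly two chosen arcs. For each of these arcs, add a spanning tree of the part, directed away from the head of the arc. In $R$, add two copies of a spanning tree directed away from $r$. Call the resulting digraph $D$, and let $T$ be the union of the parts without $r$.

The nodes of $T$ have in-degree two, the centres have in-degree one, and the remaining nodes other than $r$ are isolated. When the parts are contracted, each part other than $R$ is reached from $R$ by two arc-disjoint paths. These paths lift to $D$ by using different trees inside each part. Hence $\lambda_D(v)=\rho_D(v)$ for all $v\neq r$. If $x_e$ is half the multiplicity of $e$ in $D$, then $x$ satisfies (1), (2) and (3).

Each pair of arcs among $e_1,e_2,e_3$ is the set of all arcs of $D$ entering some set that meets $T$. For the butterfly these sets are $V\setminus R$, $A+s$ and $B+s$. For the wheel they are $A_j\cup\{s_i:i\ne j\}$. So every subgraph of $D$ in which $T$ is reachable uses at least two of the three arcs. This proves (ii).

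If $x$ were a convex combination of Steiner arborescences, each of them would lie in $D$ and contain $T$. Since $x_{e_1}+x_{e_2}+x_{e_3}=3/2$, this is impossible, and (i) follows.

For (iii), give cost $1$ to $e_1,e_2,e_3$, cost $0$ to the other arcs occurring in $D$, and cost $2$ to all remaining arcs. Under the last hypothesis of (iii), the three sets above meet $I$, so the same costs work for $T=I$. $\square$

## 4. Steiner Nodes of Small Degree

**Theorem 2** *Suppose that $H-r$ is connected, that each Steiner node has at most two neighbours other than $r$, and that there is no wheel. Then the network packs.*

The proof uses two known results.

**Theorem 3 (Edmonds [7])** *Let $R_1,\dots,R_k$ be node sets in a digraph $K$. Suppose that $\rho_K(X)\ge|\{i:R_i\cap X=\emptyset\}|$ for every nonempty node set $X$. Then there are $k$ disjoint arc sets such that every node is reachable from $R_i$ in the $i$-th set.*

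**Theorem 4 (Bang-Jensen, Frank and Jackson [2])** *Let $D$ be a digraph with root $r$. If $\lambda_D(v)\ge k$ for every $v\ne r$ whose out-degree exceeds its in-degree, then $D$ has a full $k$-packing.*

**Proof of Theorem 2.** We change the digraph by moves that preserve every cut value until Theorem 4 applies. Each move is then undone by repacking only two arborescences. Working with two classes at a time is an idea familiar from the colouring of balanced hypergraphs [3].

Let a digraph on $H$ and a number $k$ be given, with $\lambda\ge k$ on $I$. If no node has $\lambda\ge k$, replace $k$ by the largest value of $\lambda$; there is nothing to prove if this value is zero. Thus $T=\{v:\lambda(v)\ge k\}$ is nonempty and contains $I$. We keep $T$ fixed and put $S=V\setminus(T+r)\subseteq J$.

Since $H-r$ is connected, each component of $H[S]$ is a path. Order each such path from left to right. The neighbours of a node of $S$ in $H-r$ can then be named so that there is at most one *left* neighbour and at most one *right* neighbour. At the ends of a path these neighbours lie in $T$. An arc from a node of $S$ to its right neighbour is called *forward*.

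The moves may create root arcs where $H$ has no edge. We therefore call a digraph on $V$ *admissible* if no arc enters $r$, all arcs other than root arcs run along edges of $H$, and the following holds:

$(*)$ If a node of $S$ is the head of a root arc and the tail of a forward arc, then it is adjacent to $r$ in $H$.

The given digraph is admissible, and so is every subdigraph of an admissible digraph.

**Claim 1** *An admissible digraph $D$ with $\lambda_D\ge2$ on $T$ has a full 2-packing.*

*Proof.* Let $T'=\{v:\lambda_D(v)\ge2\}$. It suffices to find two arc-disjoint arborescences containing $T'$. Indeed, as long as some reachable node lies in neither, there is an arc from a covered node to an uncovered one, and we can add it to one of the two.

Keeping $T'$ fixed, delete arcs until $D$ is minimal subject to $\lambda_D\ge2$ on $T'$. Then every arc lies on a simple path from $r$ to $T'$.

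Each node $w\notin T'+r$ has in-degree at most one, by the following argument of Lovász [12]. Take an inclusionwise minimal set $Z\subseteq V-r$ with $w\in Z$ and $\rho_D(Z)\le1$. By the minimality of $D$, an arc $e$ with head $w$ enters a set $X\subseteq V-r$ that meets $T'$ and has $\rho_D(X)=2$. Since $\rho_D(X\cup Z)\ge2$, submodularity gives $\rho_D(X\cap Z)\le1$. Hence $Z\subseteq X$, and $e$ enters $Z$. There is at most one such arc.

The arcs of $D$ therefore fall into internally node-disjoint *pieces*. A piece starts with one arc leaving a node of $T'+r$ and continues, possibly branching, until it reaches $T'$.

Suppose that a piece branches at an inner node $w$, which necessarily lies in $S$. By minimality, no two arcs leaving $w$ are parallel, and none returns to the tail of the arc entering $w$. Thus $w$ has three distinct neighbours in $D$. So $w$ is entered from $r$ and sends one arc to the left and one to the right. By $(*)$, $w$ is adjacent to $r$ in $H$. Hence each piece is a path or a *fork*, that is, a root arc into such a node $w$ followed by two paths.

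Let $K$ be the digraph on $T'$ with one arc for each piece starting in $T'$. Call the other pieces *root pieces*. Two arc-disjoint paths from $r$ to a nonempty set $X\subseteq T'$ first reach $X$ through different pieces. Hence
$$\rho_K(X)+(\text{number of root pieces with an end in }X)\ge2.\tag{4}$$

A *source component* is a strong component of $K$ entered by no arc of $K$. By (4), we can choose for each source component two root pieces with an end in it. Let $\Gamma$ be the loopless multigraph on the root pieces with one edge for each chosen pair.

Suppose that $\Gamma$ has an odd cycle, of length $n\ge3$. Each piece on this cycle has ends in two different source components, so it is a fork. Join the ends of consecutive forks by a path inside their common source component, and expand the arcs of $K$ into pieces. This gives a cycle of $H-r$ through the $n$ branching nodes, with a node of $T'$ between any two consecutive ones. Three of the branching nodes, the three segments between them, and $R=\{r\}$ form a wheel, a contradiction.

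So $\Gamma$ is bipartite. Colour it properly with colours $1$ and $2$, and let $R_i\subseteq T'$ be the set of ends of the pieces of colour $i$. A nonempty set $X$ with $\rho_K(X)=0$ contains a source component, so it meets both $R_1$ and $R_2$. If $\rho_K(X)=1$, then $X$ meets at least one of them by (4). Apply Theorem 3, expand the two arc sets into pieces, and add the root pieces of the corresponding colours. This proves the claim.

**Claim 2** *An admissible digraph $D$ with $\lambda_D\ge k$ on $T$ has a full $k$-packing.*

*Proof.* The case $k=1$ is clear. For $k\ge2$ we use induction on the number of forward arcs, and then on the total number of arcs.

*Case 1. Some $v_0\in S$ is the head of a root arc and the tail of a forward arc.* Follow forward arcs from $v_0$ to the first node $v_m$, $m\ge1$, that lies in $T$, or is adjacent to $r$ in $H$, or has no forward arc. By $(*)$, no root arc enters any of $v_1,\dots,v_{m-1}$. Form $D'$ by replacing one copy of each arc of the *old* path
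$$r\to v_0\to v_1\to\dots\to v_m$$
with the arcs of the *new* path
$$r\to v_m\to v_{m-1}\to\dots\to v_0.$$

The cycle $r,v_0,\dots,v_m,r$ enters each set as often as it leaves it. So the two paths enter each $X\subseteq V-r$ equally often, and $\lambda_{D'}=\lambda_D$. No new arc is forward, and $(*)$ holds at $v_m$ by its choice. By induction, $D'$ has a full $k$-packing.

We may assume that two members $B,B'$ of this packing contain all the new arcs that are used. To see this, let $j$ be least such that the new arc $(v_j,v_{j-1})$ is used, if there is such a $j$, and let $B$ use it. If $j<m$, then $B$ can enter $v_j$ only from $v_{j+1}$. Continuing in this way, $B$ uses a copy of $(v_i,v_{i-1})$ for every $i\ge j$. After exchanging the names of parallel copies, these are the new arcs. Only the new root arc remains, and it lies in at most one further member.

Let $D_0$ be obtained from $B\cup B'$ by deleting the new arcs and adding the whole old path. It is a subdigraph of $D$, and it is arc-disjoint from the other $k-2$ members. Moreover, $\rho_{D_0}(X)\ge\rho_{B\cup B'}(X)$ for every $X\subseteq V-r$. So $\lambda_{D_0}(v)$ is at least the number of the two arborescences $B,B'$ that contain $v$. This number is two on $T$. Replace $B,B'$ by a full 2-packing of $D_0$, which exists by Claim 1.

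*Case 2. There is no such node.* Suppose that some $w\in S$ has more arcs to a neighbour $y$ than it has entering arcs with tail other than $y$. No family of arc-disjoint simple paths from $r$ uses all the arcs from $w$ to $y$. We can delete one without changing $\lambda_D$, and apply induction.

Otherwise, the out-degree of each $w\in S$ is at most its in-degree. This is immediate if $w$ has no forward arc, since all its outgoing arcs then have the same head. If $w$ has a forward arc, it receives no root arc. It then sends at most as many arcs to the right as it receives from the left, and vice versa. Theorem 4 now applies.

This proves Claim 2 and the theorem. $\square$

## 5. The Excluded Minor Characterization

**Theorem 5** *For a reduced network, the following statements are equivalent:*

*(i) There is no butterfly and no wheel.*

*(ii) The system (1), (2) describes the Steiner arborescence polytope $P$.*

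*(iii) $F(T)$ has only trivial facets for every $T$ with $I\subseteq T\subseteq V-r$.*

*(iv) For every $k\ge1$, every digraph $D$ on $H$ with $\lambda_D\ge k$ on $I$ has a full $k$-packing.*

*(v) Statement (iv) holds for $k=2$.*

*Statement (i) implies the others even if the network is not reduced.*

**Proof.** By Theorem 1, each of (ii), (iii) and (v) implies (i). Clearly (iv) implies (v).

Assume (iv). Let $x\in Q$ be rational, choose $k$ with $kx$ integral, and let $D$ have $kx_e$ copies of each arc $e$. By (1) and (2), $\lambda_D(v)=\rho_D(v)\le k$ for all $v\ne r$, with equality on $I$. A full $k$-packing therefore consists of Steiner arborescences and uses every arc of $D$. So $x$ is their average, and (ii) holds.

If instead $x$ is a rational solution of (3), the same construction gives a point $y\in F(T)$ with $y\le x$. Since $F(T)$ is closed upwards in the unit cube, $x\in F(T)$. So (iii) holds.

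It remains to prove that every clean network packs. Take a counterexample $H,D,k$, not necessarily reduced, with $|V|+|E|$ minimum. Put $d(v)=\min\{k,\lambda_D(v)\}$. We first eliminate small separations and then find a butterfly. In the series-parallel case, packings are assembled across two-node separations in [16].

**Claim 3** *$H-r$ is connected and has no cut node, and $r$ has at least two neighbours.*

*Proof.* If $H-r$ is disconnected, pack each component together with $r$ and take unions. If all values of $d$ are zero, there is nothing to prove. If $r$ has a single neighbour $v$, then $d(w)\le d(v)$ for all $w$. Contract $rv$, take a full $d(v)$-packing, give each member its own arc $(r,v)$, and add trivial members.

Now let $v$ be a cut node of $H-r$. Write $V-r=V_1\cup V_2$, where $V_1\cap V_2=\{v\}$, $|V_i|\ge2$, and no edge joins $V_1-v$ to $V_2-v$. Let $D_1$ consist of the arcs inside $V_1+r$, and $D_2$ of the other arcs. Put $n_i=\min\{k,\lambda_{D_i}(v)\}$ and $m=d(v)$. Then $m=\min\{k,n_1+n_2\}$.

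Form $D_i'$ by adding $m-n_i$ artificial arcs $(r,v)$ to $D_i$. If any are added, the other side contains a path from $r$ to $v$. By Remark 1, $D_i'$ is therefore a digraph on a smaller clean network.

We check that $\rho_{D_i'}(X)\ge d(w)$ whenever $w\in X\subseteq V_i$. If $v\notin X$, then $\rho_{D_i'}(X)=\rho_D(X)$. If $v\in X$ and $m=k$, then $\rho_{D_i'}(X)\ge n_i+(k-n_i)=k$. If $v\in X$ and $m<k$, then $\rho_{D_i'}(X)=\rho_D(X\cup X')$, where $X'\subseteq V_{3-i}$ is a minimum cut set for $v$ in $D_{3-i}$.

Take full $k$-packings of $D_1'$ and $D_2'$. Number each so that its first $m$ members contain $v$ and include all members using an artificial arc. Among these $m$ positions, put the members using artificial arcs first in one packing and last in the other. Since $(m-n_1)+(m-n_2)\le m$, no position has an artificial arc in both packings. Uniting corresponding members and deleting the artificial arcs gives a full $k$-packing of $D$. This proves the claim.

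By Theorem 2, some Steiner node $s$ has three neighbours $w_1,w_2,w_3$ other than $r$. Thus $H-r$ is 2-connected, has at least four nodes, and is not a cycle. It follows that $H$ is 2-connected and has at least seven edges.

**Claim 4** *$H$ is not the union of two edge-disjoint subgraphs that have exactly two common nodes and at least three edges each.*

*Proof.* Suppose that $H_1,H_2$ are such subgraphs, with node sets $V_1,V_2$ and common nodes $u,v$. By Claim 3, $r\notin\{u,v\}$; say $r\in V_1$. Let $D_i$ consist of the arcs of $D$ along $H_i$.

Let $H_1'$ be $H_1$ with a new Steiner node $t$ adjacent to $u$ and $v$. Let $H_2'$ be $H_2$ with the root $r$ added and made adjacent to $u$ and $v$. Every component of $H-\{u,v\}$ is adjacent to both $u$ and $v$, so both graphs are proper minors of $H$. A node of degree two is never a centre, so declaring $t$ a Steiner node is harmless. Hence both networks are clean, and both pack.

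*Packing the first side.* Let $p_u$ be the minimum of $\rho_{D_2}(Y)$ over the sets $Y\subseteq V_2$ containing $u$ but not $v$. Define $p_v$ symmetrically. Form $D_1'$ from $D_1$ by adding $k$ arcs $(u,t)$, $k$ arcs $(v,t)$, $p_u$ arcs $(t,u)$, and $p_v$ arcs $(t,v)$.

Let $X\subseteq(V_1-r)+t$. If $X$ contains $t$ but not both $u$ and $v$, then $\rho_{D_1'}(X)\ge k$. Otherwise extend $X-t$ to a set $X^*\subseteq V-r$ as follows. Add nothing if $X$ contains neither $u$ nor $v$. Add a minimizing set $Y$ if it contains exactly one. Add all of $V_2$ if it contains both. In each case $\rho_{D_1'}(X)\ge\rho_D(X^*)$. Therefore
$$\lambda_{D_1'}(w)\ge d(w)\quad(w\in V_1-r),\qquad\lambda_{D_1'}(t)\ge d(w)\quad(w\in V_2).$$

Take a full $k$-packing $B_1,\dots,B_k$ of $D_1'$. Let $K_u$ be the set of indices $i$ for which $B_i$ enters $u$ by an arc of $D_1$. Let $L_u$ be the set of indices for which it enters $u$ from $t$. Define $K_v,L_v$ in the same way. Then
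$$L_u\subseteq K_v\setminus K_u,\qquad|L_u|\le p_u,\qquad|K_u|+|L_u|\ge d(u),\tag{5}$$
and likewise with $u$ and $v$ exchanged.

Put $k'=|K_u\cup K_v|$. Every $B_i$ containing $t$ has $i\in K_u\cup K_v$, so $k'\ge d(w)$ for all $w\in V_2$. In particular, $k'=k$ if $V_2$ meets $I$. If $k'=0$, the $B_i$ already form a full packing of $D$, so assume $k'\ge1$.

*Packing the second side.* Form $D_2'$ from $D_2$ by adding $|K_u|$ arcs $(r,u)$ and $|K_v|$ arcs $(r,v)$. Put
$$d'(u)=|K_u|+|L_u|,\qquad d'(v)=|K_v|+|L_v|,$$
and $d'=d$ on the rest of $V_2$. Then $d\le d'\le k'$ on $V_2$.

We show that $\rho_{D_2'}(Y)\ge d'(w)$ whenever $w\in Y\subseteq V_2$. If $Y$ contains neither $u$ nor $v$, its in-degree is $\rho_D(Y)$. If it contains both, its in-degree is at least $k'$. By symmetry, it remains to consider $u\in Y$ and $v\notin Y$. By (5),
$$\rho_{D_2'}(Y)=|K_u|+\rho_{D_2}(Y)\ge|K_u|+p_u\ge d'(u)\ge d(u).$$

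This suffices unless $w\ne u$ and $d(w)>d(u)$. In that case $d(u)<k$, so some $Z\subseteq V-r$ containing $u$ has $\rho_D(Z)=d(u)$. We have $v\notin Z$, since otherwise $\rho_D(Z\cup V_2)\le d(u)<d(w)$. Thus $\rho_{D_2}(Z\cap V_2)\ge p_u$, and
$$d(w)\le\rho_D\big((Z\cap V_1)\cup Y\big)\le d(u)-p_u+\rho_{D_2}(Y)\le|K_u|+\rho_{D_2}(Y),$$
as required. So $D_2'$ has $k'$ arc-disjoint arborescences covering each $w\in V_2$ at least $d'(w)$ times.

*Matching the two packings.* We may assume that the second packing uses every root arc. An unused arc $(r,u)$ can be given to a member that has no such arc, after deleting the arc by which that member enters $u$, if any. The same applies to $v$.

We may also assume that no member is trivial. If one is, then another has two root arcs, because $|K_u|+|K_v|\ge k'$. We move one of its two branches to the trivial member.

Now exactly $|K_u\setminus K_v|$ members have $(r,u)$ as their only root arc, and exactly $|K_v\setminus K_u|$ have $(r,v)$ as their only root arc. Since $u$ is covered at least $d'(u)$ times, at least $|L_u|$ members of the latter kind contain $u$. Similarly, at least $|L_v|$ of the former kind contain $v$. So we can name the members $C_i$, $i\in K_u\cup K_v$, in such a way that

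- $C_i$ uses an arc $(r,u)$ exactly when $i\in K_u$, and an arc $(r,v)$ exactly when $i\in K_v$;
- $C_i$ contains $u$ when $i\in L_u$, and contains $v$ when $i\in L_v$.

For these indices, replace $B_i$ by $(B_i-t)\cup(C_i-r)$. All nodes of this subgraph of $D$ are reachable from $r$. If $i\notin L_u\cup L_v$, then $B_i-t$ is an arborescence containing the heads of the root arcs of $C_i$. If $i\in L_u$, then $B_i-t$ reaches $v$, and $C_i$ leads from $v$ to $u$. The case $i\in L_v$ is symmetric. We obtain a full $k$-packing of $D$, a contradiction.

**Claim 5** *$s$ is the centre of a butterfly.*

*Proof.* Let $c$ be a cut node of $H-s$. By Claim 3, $c\ne r$. Divide the edges of $H$ into classes: one for each component of $H-\{s,c\}$, consisting of the edges that meet it, and one for the edge $sc$ if it exists. At least two classes have two or more edges.

By Claim 4, the classes cannot be divided into two groups with at least three edges each. If every class had at most two edges, two classes of size two and the remaining edges would give such a division, since $|E|\ge7$. So one class has at least three edges, and all the others together have only two. Thus $c$ is not adjacent to $s$, and $H-\{s,c\}$ has exactly two components, exactly one of which is a single node. That node is a leaf of $H-s$.

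Delete all leaves of $H-s$, and call the remaining graph $H^*$. By the preceding paragraph, $H^*$ is connected and has no cut node. Mark the nodes $r,w_1,w_2,w_3$, replacing any that is a deleted leaf by its neighbour in $H^*$. Such a neighbour is a cut node of $H-s$. It therefore differs from $r$, is not adjacent to $s$, and has only one leaf attached. So the four marked nodes are distinct.

Suppose that $H^*$ has an unmarked node $y$. Some neighbour $z$ of $y$ is not a cut node of $H^*-y$; such a neighbour exists in every end block of $H^*-y$. Contracting $yz$ preserves 2-connectivity and keeps the marks distinct. Repeating this step, we reach a 2-connected graph on the four marked nodes, which contains a 4-cycle.

Undo the contractions and restore the leaves. We obtain four disjoint connected sets in $H-s$, joined in a cycle. One contains $r$, and each of the other three contains a neighbour of $s$. This is a butterfly.

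Claim 5 contradicts the choice of $H$, and the theorem follows. $\square$

The first consequence concerns a single demand set.

**Corollary 1** *Consider a reduced network in which no two Steiner nodes are adjacent. Then $F(I)$ has only trivial facets if and only if the network is clean. If it is not clean, then (3) with $T=I$ has integrality gap at least $4/3$ for some nonnegative costs.*

**Proof.** Each of the sets $A,B$, or $A_1,A_2,A_3$, contains a neighbour of a centre and avoids $r$. That neighbour is a demand node. Apply Theorems 1 and 5. $\square$

**Corollary 2** *Cleanness can be tested in polynomial time. In a clean network, and in any subdigraph of its digraph $G$, a cheapest Steiner arborescence can be found in polynomial time for arbitrary rational arc costs.*

**Proof.** Robertson and Seymour [14] give a polynomial algorithm that decides whether given disjoint node sets of bounded total size extend to disjoint connected sets. Apply it, with the centres deleted, for every choice of the centres and of the seven or nine edges required by an obstruction.

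For the second statement, Theorem 5 reduces the problem to optimizing over a face of $Q$. The inequalities (2) can be separated by one minimum cut computation for each $v$, so the ellipsoid method applies [4]. $\square$

**Remark 2** If Steiner nodes may be adjacent, cleanness is not necessary for the single polytope $F(I)$ to have only trivial facets. For example, (3) describes $F(I)$ in every graph when $|I|=1$. Theorem 1 shows that, in a reduced network, the butterflies and wheels whose sets $A,B$ or $A_1,A_2,A_3$ all meet $I$ remain obstructions. We have not proved that they are the only ones.
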